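# Learning Schema Mappings by Counting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can a schema mapping be recovered from its behavior alone? Ten Cate, Dalmau, and Kolaitis showed that GAV schema mappings are efficiently learnable with membership and equivalence queries, and that membership queries alone do not suffice. A black box, however, cannot answer equivalence queries.

We show that equivalence queries become unnecessary once the black box reports *how many* violations a data example contains or, equivalently, once it does not eliminate duplicates. With such counting queries, a deterministic polynomial-time algorithm recovers every GAV schema mapping, constraint by constraint, up to renaming of variables. It needs no acyclicity assumption and no bound on the size of the mapping. When witnesses for existential variables are counted, the same algorithm recovers every GLAV schema mapping.

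The underlying result is an efficient form of the homomorphism-counting theorems of Lovász and of Chaudhuri and Vardi. Any finite structure, and indeed any finite multiset of structures, can be reconstructed in polynomial time from the total number of its homomorphisms into structures chosen by the learner. We also show that exact counts and bounded arity are both necessary.

**Keywords:** Schema mappings, exact learning, bag semantics, homomorphism counts

## 1. INTRODUCTION

A schema mapping describes, by means of logical constraints, how data over a source schema relate to data over a target schema. Ten Cate, Dalmau, and Kolaitis [18] began the study of schema mappings in Angluin's model of exact learning [2]. One of their motivations was reverse engineering: a program that exchanges data is available, but its specification is not.

Their results leave this scenario without an efficient algorithm. GAV (Global-As-View) mappings can be learned in polynomial time from membership and equivalence queries together. Running the program only answers membership queries, and exponentially many of these may be needed. Moreover, a GAV mapping that is not equivalent to a *c-acyclic* one is not determined by any finite set of examples [1]. Later work has therefore replaced equivalence queries by testing [21], settled for approximate learning [20], or restricted attention to acyclic classes [17].

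Here we keep exact learning and the full language, and use more of the information that the program produces. A GAV mapping is naturally executed as a SQL query built from joins and `UNION ALL`. Unless duplicates are removed, each target fact appears once for each of its derivations. These multiplicities determine the number of violations in a data example, whereas a membership query reveals only whether this number is zero.

We formalize this by *counting queries*. Given a data example, the oracle returns the number of ways of instantiating a constraint so that all its atoms hold. The definition applies equally to GLAV (Global-and-Local-As-View) mappings, whose constraints may have existential quantifiers.

**THEOREM A.** *For all schemas $\mathbf S$ and $\mathbf T$, the GLAV schema mappings from $\mathbf S$ to $\mathbf T$, and in particular the GAV schema mappings, are efficiently exactly learnable with counting queries alone. The algorithm is deterministic, receives no size bound, and returns the constraints of the goal mapping up to order and renaming of variables.*

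Theorem A follows from a result about arbitrary finite structures. Write $\hom(F,A)$ for the number of homomorphisms from $F$ to $A$. Chaudhuri and Vardi [5] proved, in analogy with a theorem of Lovász [14], that the function $\hom(F,\cdot)$ determines $F$ up to isomorphism. We show that $F$ can be computed from this function efficiently, even when several such functions are added together.

**THEOREM B.** *Fix a schema. Let $F_1,\dots,F_s$ be unknown pairwise non-isomorphic structures, and let $c_1,\dots,c_s$ be unknown positive integers. Given only an oracle for*
$$f(A)=\sum_{i=1}^s c_i\hom(F_i,A),$$
*a deterministic algorithm finds all pairs $(F_i,c_i)$, up to isomorphism. Its running time is polynomial in the total size of the $F_i$ and the total bit length of the $c_i$.*

In particular, a graph can be reconstructed in polynomial time from its numbers of $H$-colorings (Corollary 5.1).

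There are two obstacles to Theorem B. First, the homomorphisms that display $F$ are the injective ones, and separating them from the others by inclusion–exclusion takes exponential time. We avoid injectivity altogether. Signed weights single out the homomorphisms that describe a depth-first search forest of $F$, and a local search then identifies one such forest. Second, a summand that has been found cannot simply be subtracted, since evaluating it is #P-hard in general. We make the oracle evaluate it for us.

Our algorithm uses exact counts, and the exponent of its running time depends on the arities. Neither feature can be removed.

**THEOREM C.** *Let the target schema consist of one unary relation.*

1. *Let the source schema consist of one binary relation. If answers may have relative error $2^{-N}$, then $2^N-1$ counting queries are needed to learn GAV mappings of size polynomial in $N$.*
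2. *Let the source schema consist of one relation of arity $r$. Then counting queries of total size $2^{r-1}-2$ are needed to learn a single GAV constraint with one source atom.*

We make no claim about learning GLAV mappings from Boolean membership and equivalence queries. Nor have we tried to optimize our polynomials, whose degrees are large.

## 2. PRELIMINARIES

### 2.1 Structures and schema mappings

**Structures and homomorphisms.** We write $[n]$ for $\{1,\dots,n\}$. A *schema* is a finite set of relation symbols of positive arity. An *instance* is a finite set of facts $R(a_1,\dots,a_r)$. A *structure* $F$ is a nonempty finite domain together with a set of facts over it, and $|F|$ denotes its number of elements. Two distinct elements are *neighbors* if they occur in a common fact. An element is *isolated* if it occurs in no fact.

A *homomorphism* is a map between domains that sends facts to facts. The *direct product* $A\times A'$ has all pairs of elements as its domain, and contains a fact exactly when both projections of that fact hold. A homomorphism into $A\times A'$ is the same thing as a pair of homomorphisms into $A$ and into $A'$.

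**Schema mappings.** Let $\mathbf S$ and $\mathbf T$ be disjoint schemas. A *GLAV constraint* is a sentence
$$\forall \mathbf x\,(\phi(\mathbf x)\to\exists\mathbf y\,\psi(\mathbf x,\mathbf y)).$$
Here $\phi$ and $\psi$ are nonempty conjunctions of distinct atoms over $\mathbf S$ and $\mathbf T$, respectively. Every variable in $\mathbf x$ occurs in $\phi$, and every variable in $\mathbf y$ occurs in $\psi$. The constraint is *GAV* if $\mathbf y$ is empty and $\psi$ is one atom. A *schema mapping* is a finite list of constraints. A *data example* is a pair $(I,J)$ of an $\mathbf S$-instance and a $\mathbf T$-instance.

The *canonical structure* $F_C$ of a constraint $C$ has the variables of $C$ as its elements and the atoms of both sides as its facts. It has no isolated elements. Since the two schemas are disjoint, $F_C$ determines $C$ up to renaming of variables.

### 2.2 Exact learning with counting queries

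For a schema mapping $\mathcal M$, let
$$\#_{\mathcal M}(I,J)=\sum_{C\in\mathcal M}\hom(F_C,\,I\cup J).$$
A *counting query* submits a data example $(I,J)$ and receives $\#_{\mathcal M}(I,J)$ in binary, where $\mathcal M$ is the goal mapping. Only the total is returned. The learner is not told what each constraint contributes.

A class is *efficiently exactly learnable with counting queries* if some algorithm, using this oracle alone, outputs a mapping logically equivalent to the goal in time polynomial in the size of the goal. The learner pays for writing queries and reading answers. As usual, it does not pay for the work of the oracle.

### 2.3 Counting queries and data exchange

Let $\mathcal M$ be a GAV mapping. If $\mathcal M$ is executed on $I$ without eliminating duplicates, then $\#_{\mathcal M}(I,J)$ is the sum of the output multiplicities of the facts in $J$. The source instance is an ordinary set of facts.

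A *violation* in $(I,J)$ is a constraint together with an assignment that makes its left-hand side true and its right-hand side false. Let $v(I,J)$ be the number of violations, and let $J^*$ contain all target facts over the values of $I$. Then
$$\#_{\mathcal M}(I,J)=v(I,\emptyset)-v(I,J),\qquad v(I,J)=\#_{\mathcal M}(I,J^*)-\#_{\mathcal M}(I,J).$$
Thus counting queries and violation counts are interchangeable for GAV mappings. By binary search, Boolean queries of the form "is $v(I,J)\le\theta$?" also suffice. Membership queries are the case $\theta=0$.

For GLAV mappings, counting queries count witnesses rather than violations. They too are determined by the behavior of a data exchange program. The *oblivious chase* emits a copy of the right-hand side, with fresh nulls, for every assignment that satisfies a left-hand side. Keep duplicates, and divide the output into blocks of facts connected through nulls, each null-free fact forming its own block. For each block, count its homomorphisms into $J$ that fix the source values. The sum of these numbers is $\#_{\mathcal M'}(I,J)$, where $\mathcal M'$ is the logically equivalent mapping obtained by splitting right-hand sides in the same way. The chase output may be exponentially large, but the learner needs only this one number.

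### 2.4 Related work

The learnability of GAV mappings with membership and equivalence queries is due to [18]. Membership queries alone suffice for c-acyclic conjunctive queries [17], but not for c-acyclic GAV mappings [18]. Fitting conjunctive queries to given examples under bag semantics is studied in [11].

What a bounded number of homomorphism counts can reveal is investigated in [7, 19]. The problem of finding a graph $A$ with prescribed values $\hom(F,A)$ is computationally hard [4, 12]. There the counts are given in advance, and the unknown graph is the codomain. The closest learning result we know of is by Labai and Makowsky [13]. They learn functions $\hom(\cdot,H)$ for rigid weighted graphs $H$, using both value and equivalence queries. Theorem B also resembles sparse polynomial interpolation [3], but the generating polynomial of the homomorphisms from even one structure is in general far from sparse.

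Several of our tools are known. Depth-first search trees, also called normal trees, are classical [10]. Writing a local condition as a linear combination of powers is the standard connection between vertex-coloring and edge-coloring models (see [16]). Direct products were used to extract summands from *known* linear combinations by Chen and Mengel [6] and by Curticapean, Dell, and Marx [9], with an overhead that need not be polynomial in the patterns. Curticapean [8] constructed polynomial-size filters for known patterns of bounded degree. Our contribution is the search procedure of Sections 3.2–3.5, which discovers an unknown pattern of arbitrary degree and produces a filter for it at the same time.

## 3. EFFICIENT EXACT LEARNABILITY WITH COUNTING QUERIES

Fix a schema, and let $f=\sum_i c_i\hom(F_i,\cdot)$ be as in Theorem B.

The first query is the two-element structure containing all possible facts. The answer is $\sum_i c_i2^{|F_i|}$. If it is zero, there are no summands. Otherwise, let $n$ be the integer part of its binary logarithm. Then $|F_i|\le n$ for every $i$, and $\sum_i c_i\le 2^n$. Moreover, $n$ is polynomial in the size of the goal.

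### 3.1 Weighted queries

A *template* is a structure $G$ in which each element $z$ has a weight $w(z)\in\mathbb Z[t,t']$. Polynomials are written densely, with binary coefficients. Define
$$Z(F,G)=\sum_{h:F\to G}\ \prod_{x\in F}w(h(x)),\qquad Z(G)=\sum_i c_iZ(F_i,G),$$
where $h$ ranges over homomorphisms and $x$ over elements. In a direct product of templates we multiply weights, so that
$$Z(F,G\times H)=Z(F,G)\,Z(F,H).\tag{1}$$

**LEMMA 3.1.** *With an oracle for $f$, one can compute $Z(G)$ in time polynomial in $n$ and the size of $G$.*

PROOF. Suppose first that the weights are integers. For a prime $p$, replace each element $z$ by $w_p(z)$ copies, where $w_p(z)\in[p]$ is congruent to $w(z)$ modulo $p$. Replace each fact by all facts obtained by choosing a copy at each position. Call the resulting unweighted structure $G_p$.

A homomorphism $h:F\to G$ has exactly $\prod_x w_p(h(x))$ lifts to $G_p$. Hence $f(G_p)\equiv Z(G)\pmod p$. We also have
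$$|Z(G)|\le \Big(\sum_i|c_i|\Big)\Big(1+\sum_z|w(z)|\Big)^n.$$
So polynomially many of the smallest primes determine $Z(G)$, by the Chinese remainder theorem.

For polynomial weights, the degree of $Z(G)$ is at most $n$ times the largest degree of a weight. We evaluate on an integer grid and interpolate. □

### 3.2 Structures as labeled trees

Let $F$ be a structure with at most $n$ elements. A *leveling* of $F$ is a map $d$ from its domain to $[n]$ such that every $x$ with $d(x)>1$ has a neighbor on level $d(x)-1$. The constant map 1 is a leveling. Let $D(F)$ be the maximum of $\sum_x d(x)$ over all levelings, and call a leveling *deepest* if it attains this maximum.

**LEMMA 3.2.** *Let $d$ be a deepest leveling. Every $x$ with $d(x)>1$ has exactly one neighbor on level $d(x)-1$, which we call its parent. In the resulting rooted forest, any two neighbors are related as ancestor and descendant.*

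PROOF. Choose as the parent of each such $x$ any neighbor on the preceding level. This gives a rooted forest whose depth function is $d$, with the roots at depth 1.

Suppose that $u$ and $v$ are neighbors, that neither is an ancestor of the other, and that $d(u)\ge d(v)$. Make $u$ the parent of $v$. The result is again a rooted forest, so its depth function is a leveling. All levels in the subtree of $v$ have increased, and the others are unchanged. This contradicts maximality.

Thus neighbors are related as claimed. Since an element has only one ancestor on the preceding level, its parent is unique. □

A *shape* is an expression $R(\ell_1,\dots,\ell_r)$ with $R$ in the schema and $\ell_1,\dots,\ell_r\in[n]$. The set $\mathrm{Sh}$ of all shapes has size polynomial in $n$.

Given a deepest leveling $d$, join the roots of its forest under a new root $\rho$ of depth 0. For each element $u$, define:

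- $\mathrm{size}(u)$, the number of nodes in the subtree rooted at $u$;
- $\mathrm{lab}(u)$, the set of shapes $R(d(x_1),\dots,d(x_r))$ of the facts $R(x_1,\dots,x_r)$ whose deepest element is $u$.

By Lemma 3.2, the elements of a fact lie on one branch, so each fact has a unique deepest element. We call the resulting labeled tree a *tree of $F$*.

**LEMMA 3.3.** *From any isomorphic copy of a tree of $F$, one can compute an isomorphic copy of $F$ in polynomial time.*

PROOF. Take the non-root nodes as the domain. For each node $u$ and each shape $R(\ell_1,\dots,\ell_r)\in\mathrm{lab}(u)$, add the fact whose $j$-th entry is the node of depth $\ell_j$ on the path from $\rho$ to $u$. □

A structure may have exponentially many non-isomorphic trees. It suffices to find any one of them.

### 3.3 Sketches and their scores

The learner's hypothesis is a compressed tree, in which one node can stand for several siblings. Formally, a *sketch* $Q$ is a rooted tree of depth at most $n$ with at most $(n+2)^2$ nodes. Each non-root node $a$ carries

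- a *size* $\sigma(a)\in[n]$,
- a *multiplicity* $m(a)\in[n]$, and
- a set $X(a)\subseteq\mathrm{Sh}$ of *excluded shapes*.

For the root, we put $\sigma=n$ and $X=\emptyset$. The *priority* of a node is
$$\omega(a)=\lfloor n/\sigma(a)\rfloor^2 .$$
In particular, the root has priority 1.

The *unfolding* of $Q$ is obtained by recursively replacing each child $b$ by $m(b)$ copies of its subtree. Every copy of $b$ receives the label $\mathrm{Sh}\setminus X(b)$.

Let $\tau$ be a tree of $F$. A *matching* of $\tau$ to $Q$ is a partial map $\mu$ from the nodes of $\tau$ to the nodes of $Q$. It sends $\rho$ to the root, and every other node $u$ in its domain satisfies the following conditions:

- the parent of $u$ is in the domain and is sent to the parent of $\mu(u)$;
- $\mathrm{size}(u)=\sigma(\mu(u))$;
- $\mathrm{lab}(u)\cap X(\mu(u))=\emptyset$.

For a child $b$ of $\mu(u)$, let $k(u,b)$ be the number of children of $u$ that are sent to $b$. The *score* of $\mu$ is
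$$\mathrm{sc}(\mu)=\sum_{u\in\mathrm{dom}(\mu)}\omega(\mu(u))\Big(|X(\mu(u))|+\sum_{b\text{ child of }\mu(u)}\big(2m(b)k(u,b)-m(b)^2\big)\Big).$$
The expression $2mk-m^2=k^2-(k-m)^2$ has two useful properties. It is linear in $k$, which will let us compute scores by counting. It is also maximized at $m=k$, so it rewards correct multiplicities.

A node $u\in\mathrm{dom}(\mu)$ is *exact* if

1. $u=\rho$ or $X(\mu(u))=\mathrm{Sh}\setminus\mathrm{lab}(u)$;
2. all children of $u$ are in the domain of $\mu$; and
3. $k(u,b)=m(b)$ for all children $b$ of $\mu(u)$.

Suppose that every node in the domain is exact. Then $\mu$ is total, and induction from the leaves shows that $\tau$ is isomorphic to the unfolding of $Q$.

We now define the changes that the learner may make to a sketch. Let $a_0,a_1,\dots,a_p=a$ be the path from the root to a node $a$. To *separate* $a$, do the following for $j=1,\dots,p$, in this order. If $m(a_j)\ge2$, attach a copy of the subtree at $a_j$ to $a_{j-1}$, give the root of this copy multiplicity $m(a_j)-1$, and set $m(a_j)$ to 1.

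A *move* separates some node $a$ and then does one of three things:

1. it adds a shape to $X(a)$, if $a$ is not the root;
2. it gives $a$ a new leaf child with any size, multiplicity 1, and no excluded shapes, if $a$ has depth less than $n$; or
3. it changes the multiplicity of a child of $a$, or deletes the subtree of that child.

A sketch with at most $n+1$ nodes has polynomially many moves. Each adds at most $n^2+1$ nodes, and so yields a sketch.

**LEMMA 3.4.** *Let $Q$ have at most $n+1$ nodes, and let $\mu$ be a matching of $\tau$ to $Q$ whose domain contains an inexact node. Then some move yields a sketch to which $\tau$ has a matching of score at least $\mathrm{sc}(\mu)+1$.*

PROOF. Choose an inexact node $u$ of minimum depth. Let $\rho=u_0,\dots,u_p=u$ be the path to $u$. Put $a_j=\mu(u_j)$ and $a=a_p$, and put $m_j=m(a_j)$ for $j\ge1$. Since $u_{j-1}$ is exact, precisely $m_j$ of its children are sent to $a_j$.

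Separate $a$. Whenever the subtree at $a_j$ is copied, take the $m_j-1$ siblings of $u_j$ that were sent to $a_j$ and redirect them, with their matched descendants, to the copy. This gives a matching in which, by induction on $j$, the only node sent to $a_j$ is $u_j$.

Only the contributions of $u_0,\dots,u_{p-1}$ to the score can change. In the contribution of $u_{j-1}$, the term $m_j^2$ becomes $(m_j-1)^2+1$. The total loss is therefore
$$\sum_{j=1}^p 2(m_j-1)\,\omega(a_{j-1}).$$
The node $u_{j-1}$ has at least $m_j$ children of size $\sigma(a_j)$, so $\sigma(a_{j-1})\ge m_j\sigma(a_j)$. It follows that $\lfloor n/\sigma(a_j)\rfloor\ge m_j\lfloor n/\sigma(a_{j-1})\rfloor$, and hence
$$\omega(a_j)\ \ge\ m_j^2\,\omega(a_{j-1})\ \ge\ (2m_j-1)\,\omega(a_{j-1}).$$
Thus the loss is at most
$$\sum_{j=1}^p\big(\omega(a_j)-\omega(a_{j-1})\big)=\omega(a)-1.$$

We complete the move by repairing a condition that fails at $u$. Recall that no other node is sent to $a$.

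- If condition 1 fails, add to $X(a)$ a shape outside $X(a)\cup\mathrm{lab}(u)$. The score gains $\omega(a)$.
- If condition 2 fails, take an unmatched child $v$ of $u$. Give $a$ a new leaf child of size $\mathrm{size}(v)$, and send $v$ to it. The contribution of $u$ gains $\omega(a)$, and $v$ contributes 0.
- If condition 3 fails at $b$, set $m(b)$ to $k(u,b)$, deleting the subtree at $b$ if $k(u,b)=0$. The gain is $\omega(a)$ times the square of the change in multiplicity.

In each case the gain is at least $\omega(a)$, which exceeds the loss. □

### 3.4 Computing scores by counting

The learner does not know $\tau$, so it cannot compute scores directly. We construct a template $G_Q$ for which the best score can be read from the degree of $Z(F,G_Q)$.

For a non-root node $a$ of $Q$ with parent $a^-$, put
$$e(a)=\omega(a)\Big(|X(a)|-\sum_{b\text{ child of }a}m(b)^2\Big)+2\omega(a^-)m(a).$$
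Also put $e_Q=-\sum_b m(b)^2$, where $b$ ranges over the children of the root. Regrouping the terms of the score gives
$$\mathrm{sc}(\mu)=e_Q+\sum_{u\in\mathrm{dom}(\mu)\setminus\{\rho\}}e(\mu(u)).\tag{2}$$
In every sketch, $|e(a)|$ is at most
$$\beta=n^2\big(|\mathrm{Sh}|+(n+2)^2n^2\big)+2n^3.$$
Set $B=n\beta+1$.

Let $\Lambda>0$ be the determinant of the Vandermonde matrix $(j^k)$, where $0\le k\le n^2$ and $j\in[n^2+1]$. By Cramer's rule, we can compute in polynomial time integers $\lambda_{\sigma,j}$, for $\sigma\in[n]$, such that
$$\sum_{j=1}^{n^2+1}\lambda_{\sigma,j}\,j^k=\begin{cases}\Lambda&\text{if }k=\sigma-1,\\0&\text{otherwise,}\end{cases}\qquad(0\le k\le n^2).\tag{3}$$

**States.** Each state $q$ has a level $\ell(q)$, a size $\sigma(q)$, an excluded set $X(q)$, and an exponent $e(q)$. There are two kinds of states.

- Every non-root node of $Q$ is a state. Its level is its depth.
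- For each $(\ell,\sigma)\in[n]^2$ there is a *blank* state with level $\ell$, size $\sigma$, no excluded shapes, and exponent 0.

**Elements.** The elements of $G_Q$ are the tuples $(q,j,j',\varepsilon)$, where $q$ is a state, $j,j'\in[n^2+1]$, and $\varepsilon\in\{1,-1\}$. If $\ell(q)=1$, we require $j'=1$ and $\varepsilon=1$. We call $j$ the *index*, $j'$ the *parent index*, and $\varepsilon$ the *sign*. The level of an element is that of its state. Its weight is
$$\varepsilon\cdot\lambda_{\sigma(q),j}\cdot (j')^{\sigma(q)}\cdot t^{\,B\ell(q)+e(q)}.$$
The exponent of $t$ is positive and polynomially bounded.

**Facts.** A fact $R(z_1,\dots,z_r)$ belongs to $G_Q$ exactly when the following two conditions hold.

- **(a)** Let $y$ and $z$ be any entries such that the level of $z$ is one more than the level of $y$. Then $z$ has sign 1, and the parent index of $z$ is the index of $y$. Moreover, if the state of $z$ is a node of $Q$, then the state of $y$ is its parent in $Q$.
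- **(b)** The shape obtained by replacing each entry by its level is not excluded by the state of any entry of maximum level.

The template can be constructed in time polynomial in $n$.

**LEMMA 3.5.** *Let $|F|\le n$. Then $Z(F,G_Q)$ is a nonzero polynomial in $t$ with positive leading coefficient, and*
$$\deg Z(F,G_Q)+e_Q=B\cdot D(F)+\max_{\tau,\mu}\mathrm{sc}(\mu),$$
*where $\tau$ ranges over the trees of $F$ and $\mu$ over the matchings of $\tau$ to $Q$.*

PROOF. Group the homomorphisms $h:F\to G_Q$ according to the function $d$ that sends each $x$ to the level of $h(x)$. There are three cases.

*Case 1: $d$ is not a leveling.* Fix an element $x$ with $d(x)>1$ that has no neighbor on level $d(x)-1$. Condition (a) never constrains the sign assigned to $x$. Reversing this sign is therefore an involution on the group, and it negates weights. The group contributes zero.

*Case 2: $d$ is a leveling, but not a deepest one.* Every exponent of $t$ in the group is at most
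$$B(D(F)-1)+n\beta<B\cdot D(F).$$

*Case 3: $d$ is a deepest leveling.* Let $\tau$ be its tree. By Lemma 3.2, neighbors on consecutive levels are precisely parents and their children. Hence all signs are 1, and the parent index of each element on a level greater than 1 is the index of its parent.

A homomorphism in the group is thus specified by an arbitrary index $j_x$ and a state $q_x$ of level $d(x)$ for each $x$. The remaining conditions concern only the states:

- if $q_x$ is a node of $Q$ and $d(x)>1$, then the state of the parent of $x$ is the parent of $q_x$;
- $\mathrm{lab}(x)\cap X(q_x)=\emptyset$.

Fix such states and sum over the indices. Apart from the power of $t$, the result is
$$\prod_x\ \sum_{j}\lambda_{\sigma(q_x),j}\ j^{\,k_x},\qquad\text{where }k_x=\sum_{y\text{ child of }x}\sigma(q_y)\le n^2 .$$
By (3), this is $\Lambda^{|F|}$ if $\sigma(q_x)=1+k_x$ for all $x$, and it is zero otherwise. By induction from the leaves, these equations say that $\sigma(q_x)=\mathrm{size}(x)$ for all $x$.

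The surviving assignments of states therefore correspond bijectively to the matchings of $\tau$ to $Q$, with blank states on the unmatched nodes. By (2), the group contributes
$$\Lambda^{|F|}\sum_\mu t^{\,B\cdot D(F)+\mathrm{sc}(\mu)-e_Q}.$$

All coefficients in Case 3 are positive. The matching defined only on $\rho$ has score $e_Q$, so Case 3 reaches degree at least $B\cdot D(F)$. Case 2 contributes only below that degree. The lemma follows. □

### 3.5 Finding one summand

Define
$$\mathrm{val}(Q)=\deg Z(G_Q)+e_Q.$$
By Lemma 3.1, the learner can compute this number. Since the $c_i$ are positive, leading terms do not cancel, and Lemma 3.5 gives
$$\mathrm{val}(Q)=\max_{i,\tau,\mu}\big(B\cdot D(F_i)+\mathrm{sc}(\mu)\big).\tag{4}$$
Here $\tau$ is a tree of $F_i$ and $\mu$ is a matching of $\tau$ to $Q$. Call a triple $(i,\tau,\mu)$ *optimal* if it attains the maximum. The search procedure is shown in Figure 1. Ties are broken by a fixed rule.

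```
Q := the sketch consisting of a root only
while some move turns Q into a sketch Q' with val(Q') > val(Q) do
    Q := Q'
    while Q has more than n+1 nodes do
        delete a leaf whose deletion does not decrease val(Q)
    end while
end while
return Q
```

**Figure 1: Algorithm for finding one summand**

**LEMMA 3.6.** *If there is at least one summand, the algorithm in Figure 1 returns a sketch $Q$ in polynomial time. Exactly one index $i$ satisfies $\deg Z(F_i,G_Q)=\deg Z(G_Q)$, and all other indices give smaller degree. The unfolding of $Q$ is isomorphic to a tree of this $F_i$.*

PROOF. We first check that the inner loop can always proceed. An optimal matching uses at most $n+1$ nodes of $Q$, and the set of used nodes is closed under parents. If $Q$ has more nodes, then it has an unused leaf. Deleting this leaf preserves the matching and removes only negative terms from its score. By (4), the value does not decrease.

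The initial value is $B\max_iD(F_i)$. By (2) and the inequality $e_Q\le0$, no score exceeds $n\beta$. Each pass through the outer loop increases the integer $\mathrm{val}(Q)$, so there are at most $n\beta$ passes. Each pass takes polynomial time.

Let $Q$ be the output, and let $i$ be any index for which $Z(F_i,G_Q)$ has maximum degree. Then there is an optimal triple $(i,\tau,\mu)$. If $\mu$ had an inexact node, Lemma 3.4 and (4) would provide a move that increases the value. Hence all nodes are exact, and $\tau$ is isomorphic to the unfolding of $Q$.

By Lemma 3.3, this determines $F_i$ up to isomorphism. Since the summands are pairwise non-isomorphic, $i$ is unique. □

### 3.6 Finding all summands

The uniqueness in Lemma 3.6 makes $G_Q$ a filter: its leading coefficient receives a contribution from only one summand. We use this to evaluate the summands already found.

**THEOREM 3.7.** *With an oracle for $f$, all pairs $(F_i,c_i)$ can be found in deterministic polynomial time.*

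PROOF. Number the summands in the order of their discovery, with the undiscovered ones last. Write $[t^\delta]P$ for the coefficient of $t^\delta$ in $P$. After $j$ rounds, we will know the following for every $h\le j$:

- the structure $F_h$ and its coefficient $c_h$;
- a template $G_h$ with weights in $\mathbb Z[t]$ and an integer $\delta_h$ such that
$$\deg Z(F_h,G_h)=\delta_h>\deg Z(F_i,G_h)\quad\text{for all }i>h;$$
- the integers $b_{hi}=c_i\,[t^{\delta_h}]Z(F_i,G_h)$ for all $i\le h$.

Note that $b_{hh}\ne0$.

Let $H$ be any template with univariate weights, and rename its indeterminate to $t'$. By (1),
$$[t^{\delta_h}]\,Z(G_h\times H)=\sum_{i\le h}b_{hi}\,Z(F_i,H)\qquad(h=1,\dots,j).\tag{5}$$
Lemma 3.1 computes the left-hand sides. The system is triangular with nonzero diagonal, so we can solve it for $Z(F_1,H),\dots,Z(F_j,H)$. Consequently, we can evaluate the residual sum
$$Z_j(H)=Z(H)-\sum_{i\le j}c_iZ(F_i,H)=\sum_{i>j}c_iZ(F_i,H).$$

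By Lemma 3.5, $Z_j$ vanishes on the template of the one-node sketch exactly when no summands remain. In that case we stop. Otherwise, we run the algorithm of Figure 1 with $Z_j$ in place of $Z$. Lemmas 3.6 and 3.3 provide $F_{j+1}$, $G_{j+1}$, and $\delta_{j+1}$.

The number $b_{j+1,j+1}$ is the leading coefficient of $Z_j(G_{j+1})$. The numbers $b_{j+1,i}$ for $i\le j$ are obtained by solving (5) with $H=G_{j+1}$. We can now add row $j+1$ to (5). Solving the extended system with $H=G_{j+1}$ gives $Z(F_{j+1},G_{j+1})$, and hence
$$c_{j+1}=\frac{b_{j+1,j+1}}{[t^{\delta_{j+1}}]Z(F_{j+1},G_{j+1})}.$$
This completes the round.

There are $s$ rounds. An evaluation of $Z_j$ makes $j+1$ direct calls to Lemma 3.1, each on a template of the form $G_Q$ or a product of two such templates. The queries therefore do not grow from round to round. All coefficients and solutions of (5) have polynomial bit length, by their definitions. Thus the total time is polynomial. □

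This proves Theorem B. Theorem A is the following consequence.

**THEOREM 3.8.** *For all schemas $\mathbf S$ and $\mathbf T$, a deterministic polynomial-time algorithm recovers every GLAV schema mapping from counting queries, up to the order of its constraints and the names of their variables.*

PROOF. Group the canonical structures of the constraints into isomorphism classes $F_1,\dots,F_s$, with multiplicities $c_1,\dots,c_s$. Let $A$ be a structure over $\mathbf S\cup\mathbf T$, with source facts $I$ and target facts $J$. Since the $F_i$ have no isolated elements,
$$\sum_i c_i\hom(F_i,A)=\#_{\mathcal M}(I,J).$$
Apply Theorem 3.7, and output $c_i$ copies of the constraint determined by each $F_i$. □

The running time remains polynomial when the schemas are part of the input, provided that their arities are bounded.

With Boolean labels, only the GAV mappings equivalent to c-acyclic ones have finite characterizations [1], and these may be exponentially large [18]. Counts remove both limitations.

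**COROLLARY 3.9.** *For every GLAV mapping $\mathcal M$, there is a set of data examples of polynomial total size with the following property. Every GLAV mapping with the same counts on these examples coincides with $\mathcal M$ up to order and renaming.*

PROOF. Take the examples submitted when the algorithm learns $\mathcal M$. Any other mapping with the same answers leads to the same run, and hence to the same output. □

## 4. HARDNESS OF LEARNING RESULTS

We now prove the two parts of Theorem C. Both hold for deterministic learners with unlimited computational power. The target schema consists of a unary relation $T$.

### 4.1 Hardness of learning with approximate counts

**THEOREM 4.1.** *Let the source schema consist of a binary relation $E$. For every $N\ge1$, there are $2^N$ pairwise inequivalent GAV mappings of size polynomial in $N$ with the following property. If answers may have relative error $2^{-N}$, identifying one of these mappings requires $2^N-1$ counting queries in the worst case.*

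PROOF. We add padding to the construction in [18, Theorem 4.3], which itself adapts an argument of Angluin [2]. By [18, Lemma 4.1], there are oriented paths $P_1,\dots,P_{2N}$, each with $O(N)$ edges, none of which maps homomorphically to another. In particular, none maps to a single non-loop edge. Let $L$ be their total number of edges.

For $\mathbf b\in\{0,1\}^N$, the mapping $\mathcal M_{\mathbf b}$ has $N+1$ constraints. Each has the form $E(x,x')\wedge\gamma\to T(x)$, where $\gamma$ uses variables other than $x$ and $x'$.

- For each $k\in[N]$, there is a *common* constraint. Its $\gamma$ describes the disjoint union of $P_{2k-1}$, $P_{2k}$, and $L+N$ single edges.
- There is one *private* constraint. Its $\gamma$ describes the disjoint union of the paths $P_{2k-b_k}$ for $k\in[N]$.

View the left-hand side of the private constraint for $\mathbf b$ as a source instance. On it, no common constraint and no other private constraint applies. Hence the mappings are pairwise inequivalent.

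Consider a query $(I,J)$. Let $m$ be the number of edges of $I$, and let $u$ be the number of edges $E(a,a')\in I$ with $T(a)\in J$. If $u=0$ or $m\le1$, the count does not depend on $\mathbf b$, and the adversary answers exactly. Assume now that $u\ge1$ and $m\ge2$.

Suppose that some common constraint has a positive count. This count is at least $um^{L+N}$, while the private constraint contributes at most $um^L$. The adversary answers with the total for the common constraints. This is within the permitted error for every $\mathbf b$.

Otherwise, for each $k$, at most one of $P_{2k-1}$ and $P_{2k}$ maps to $I$. The count is then positive for at most one $\mathbf b$, and the adversary answers 0.

Each query therefore eliminates at most one candidate. □

### 4.2 Hardness of learning with unbounded arity

**THEOREM 4.2.** *Let the source schema consist of a relation $R$ of arity $r\ge2$. Learning a single GAV constraint with one source atom requires, in the worst case, counting queries with at least $2^{r-1}-2$ facts in total.*

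PROOF. Consider the constraints $R(x,z_2,\dots,z_r)\to T(x)$, where each $z_j$ is $x$ or $y$ and at least one is $y$. There are $2^{r-1}-1$ of them, and they are pairwise inequivalent.

A fact whose entries are all equal matches every left-hand side. Any other fact matches at most one. The adversary answers as if only the facts of the first kind were present. Each submitted fact then eliminates at most one candidate. □

## 5. VARIATIONS

### 5.1 Simple graphs

For graphs, it is natural to require that the queries be undirected and loopless as well.

**COROLLARY 5.1.** *An unknown simple graph $F$ can be reconstructed up to isomorphism, in deterministic polynomial time, from an oracle returning $\hom(F,H)$ for simple graphs $H$.*

PROOF. Query the complete graphs $K_1,K_2,\dots$ until the count is positive. Doubling every vertex of the last query multiplies its count by $2^{|F|}$, which gives $n=|F|$.

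View $F$ as a symmetric digraph, and run the algorithm of Figure 1 with two changes to $G_Q$. First, delete all edges whose endpoints have the same level. This preserves the involution in Case 1 of Lemma 3.5 and the bound in Case 2. It does not affect Case 3, since $F$ has no loops and neighbors have different levels in a deepest leveling. Second, keep only the edges that are present in both directions. This does not change the homomorphisms from $F$.

The templates are now simple graphs, and so are the structures queried in Lemma 3.1. Lemmas 3.6 and 3.3 give $F$. □

### 5.2 Negative coefficients

Linear combinations of homomorphism counts with negative coefficients arise, for example, when counting subgraphs [9]. They can be learned if we allow randomization and multiplicities on the queried facts.

A *bag structure* $A$ assigns to each of its facts a positive integer multiplicity, written in binary. In $\hom(F,A)$, each homomorphism $h$ is weighted by the product, over the facts $\alpha$ of $F$, of the multiplicity of $h(\alpha)$. Multiplicities are multiplied in direct products, so (1) continues to hold.

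**THEOREM 5.2.** *Fix a schema, and let $f=\sum_i c_i\hom(F_i,\cdot)$. Suppose that the $c_i$ are nonzero integers and that the $F_i$ are pairwise non-isomorphic structures without isolated elements. Given a bound $n$ on the length of this expression and an oracle for $f$ on bag structures, a randomized algorithm finds all pairs $(F_i,c_i)$ in time polynomial in $n$, with probability at least $2/3$.*

PROOF. Let $H$ contain all facts over $[n]$. Regard $p_i=\hom(F_i,H)$ as a polynomial in the multiplicities of these facts. Its degree is at most $n$.

We claim that the $p_i$ are linearly independent. Given a nontrivial linear combination, choose a participating $F_i$ with the most elements, and take the monomial of an injective copy of $F_i$ in $H$. Suppose that this monomial occurs in a participating $p_j$. Then some map sends the facts of $F_j$ onto the facts of the copy. This map is surjective on elements, because there are no isolated elements, and it is bijective by the choice of $F_i$. It is therefore an isomorphism, and $j=i$. This proves the claim.

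Choose the multiplicities of $H$ independently and uniformly from $[M]$, where $M$ is specified below. Run the algorithm of Theorem 3.7, with the given $n$, on the function
$$A\mapsto f(A\times H)=\sum_i c_ip_i\hom(F_i,A).$$
The bit lengths of the coefficients $c_ip_i$ are bounded by a known polynomial in $n$ and $\log M$, so Lemma 3.1 still applies.

Positivity was otherwise used only to prevent the cancellation of leading terms. If no such cancellation occurs, the sequence of sketches examined depends only on the set of structures $F_i$. Its length is bounded by a known polynomial $P(n)$. At each position in this fixed sequence, cancellation would require a fixed nontrivial linear combination of the $p_i$ to vanish.

A nonzero polynomial of degree at most $n$ vanishes at a uniformly random point of a grid of side $M$ with probability at most $n/M$ [15]. Taking $M=3nP(n)$ thus bounds the total failure probability by $1/3$. We abort any run that exceeds the time bound for a successful one.

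A successful run yields every $F_i$ and every $c_ip_i$. Finally, (5) is also valid with the bag structure $H$ as its second factor. Solving it gives the numbers $p_i$, which are positive, and hence the $c_i$. □

## 6. CONCLUDING REMARKS

We have shown that exact counts make it possible to reverse engineer arbitrary GAV and GLAV schema mappings in polynomial time, with no equivalence queries and no structural restriction on the constraints. The same algorithm reconstructs any finite multiset of structures from its homomorphism counts.

Three questions remain. We do not know whether negative coefficients can be handled deterministically, or without bag structures. Our search is highly adaptive, and it is open how few rounds of queries suffice for a polynomial-time learner. Finally, our queries need not satisfy any integrity constraints, and it would be useful to know what can be learned when source instances must respect keys.
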